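# Information Elicitation for Hidden Decisions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker can elicit an expert's forecasts for all of his actions by choosing an action at random and scoring the forecast for the action he took. This requires a contract that can refer to the action. What if the action is secret, or only imperfectly verifiable? We study a single risk-neutral expert whose score may depend only on her report and on one signal, drawn from a fixed, known distribution given the action and its outcome. Actions, outcomes, and signals are finite, and the decision maker chooses and commits to his decision rule. We show that strict properness is achievable exactly when a rank inequality holds for every set of actions. In that case it is achievable with decisions arbitrarily close to optimal. Otherwise, we determine exactly how many dimensions of the expert's beliefs must be lost. For example, if the action is completely hidden and $n$ actions share $m$ outcomes, exactly $n+m-2$ of the $n(m-1)$ dimensions can be elicited. Our lower bounds hold at almost every report and assume no continuity.

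**Categories and Subject Descriptors:** J.4 [**Computer Applications**]: Social and Behavioral Sciences—*Economics*

**General Terms:** Economics, Theory

**Keywords:** Information Elicitation, Proper Scoring Rules, Decision Rules, Imperfect Monitoring, Dilworth Truncation

## 1. INTRODUCTION

Forecasts that guide a decision are conditional on the action taken, and it seems evident that whoever scores them must know that action. Yet the action is often unavailable to a contract. A firm may publish whether it met a sales goal while keeping its strategy secret. A patient's recovery may be recorded while the treatment remains blinded.

An example of Chen and Kash [4] shows that the evident claim is false. The expert reports a success probability $q_i$ for each action, and the decision maker takes action $i$ with probability proportional to $q_i$. He pays $\sum_j(2q_j-q_j^2)$ after a success and $-\sum_j q_j^2$ after a failure. This rule is strictly proper. Although its authors do not comment on the fact, the payment never mentions the action. One observed bit disciplines all $n$ forecasts.

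Is this an accident of two outcomes? How much must a contract see of the decision? We model what it sees as an arbitrary finite signal of the action and the outcome. For a set $T$ of actions, let $N(T)$ be the number of free parameters in the forecasts for $T$. Let $\rho(T)$ be the number of independent directions in which these parameters can move the distribution of the signal. *We prove that some decision rule has a strictly proper scoring rule based on the signal if and only if*

$$N(T)\le \rho(T)+|T|-1\qquad\text{for every nonempty set } T \text{ of actions.}\tag{1}$$

The term $\rho(T)$ is what ordinary scoring provides. The additional $|T|-1$ comes from the expert's influence over the decision, which is usually regarded as the obstacle to elicitation. By shifting probability among the actions, she reveals how much her contract is worth under each of them.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 proves the characterization, together with an exact formula for the loss when (1) fails. In Section 5 we show that strict properness is compatible with nearly optimal decisions. Section 6 determines the sets of actions over which a quasi-strictly proper mechanism can randomize. Section 7 finds how many messages a decision maker needs if he may make an announcement about his action, and Section 8 concludes.

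## 2. BACKGROUND AND RELATED WORK

Proper scoring rules for an exogenous event correspond to convex functions; see Gneiting and Raftery [8]. Othman and Sandholm [13] initiated the study of scoring rules paired with a decision rule. Their decision rules are deterministic, so the report itself identifies the action. The closest work to ours is that of Chen and Kash [4], who allow a randomized decision rule $D$ and a score $S_{i,o}(P)$ that depends on the action $i$, the outcome $o$, and the report $P$.

**THEOREM 2.1 (CHEN AND KASH [4]).** *A regular scoring rule is (strictly) proper for $D$ exactly when there is a (strictly) convex function $G$, with subgradients $G'(P)$ whose $i$th row vanishes when $D_i(P)=0$, such that*

$$S_{i,o}(P)=G(P)-G'(P)\cdot P+G'_{i,o}(P)/D_i(P)\qquad\text{whenever } D_i(P)>0.$$

Thus, when the action is observed, every decision rule with full support has a strictly proper scoring rule. Chen, Kash, Ruberry, and Shnayder [5] extend this analysis to markets and recommendations. Oesterheld and Conitzer [12] show that a decision maker who always follows an expected-utility-maximizing recommendation can elicit essentially only its expected utility. Boeken, Zoeter, and Mooij [3] recover the forecast for the chosen action, assuming a utility gap between actions, by adding a small strictly proper score to the utility. Our construction uses this device too. In these results the action is either observed or determined by the report.

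Azrieli, Chambers, Healy, and Lambert [1] do consider indirect evidence. They show that a *fixed* statistical experiment elicits precisely the expert's predicted distribution of its result. In our setting the report also steers the experiment, and we determine how much more this allows.

Two mathematical ideas have earlier sources. The partition formula in our main theorem is a Dilworth truncation. Lovász [11] showed that such formulas give the dimension spanned by a family of subspaces after intersection with a generic hyperplane; see Raz and Wigderson [14] for a full treatment. Lemma 4.3 is a form of his theorem, for which we include a short proof. Lemma 4.1 is a nonsmooth convex counterpart of the classical fact that a smooth function whose Hessian has constant deficient rank is affine along flats; see Hartman and Nirenberg [9].

We use the following standard facts without proof.

- A finite convex function on an open convex set has a second-order Taylor expansion almost everywhere (Alexandrov's theorem [6, Section 6.4]). Its gradient is continuous relative to the Borel set where it exists [15, Section 25].
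- The image of a semialgebraic set under a polynomial map is semialgebraic and has no larger dimension. A semialgebraic set of dimension $k$ is a finite union of smooth embedded submanifolds of dimension at most $k$ [2, Chapter 2].

## 3. OUR MODEL

We write $\cdot$ and $|\ |$ for the Euclidean inner product and norm, and $\Delta(X)$ for the distributions on a finite set $X$. The dimension of a set of beliefs is that of its affine hull. "Almost every" refers to Lebesgue measure on the belief space.

The decision maker has actions $\mathcal A=\{1,\dots,n\}$. Action $i$ leads to an outcome in a finite set $\mathcal O_i$ of size $m_i\ge2$. These sets may overlap or coincide. The expert has a belief $P=(P_1,\dots,P_n)$ in $\mathcal P=\prod_i\Delta(\mathcal O_i)$.

A contract can refer only to the report and to a signal in a finite set $\mathcal Y$. If action $i$ yields outcome $o$, the signal is distributed as column $o$ of a known column-stochastic matrix $M_i$. When the action is drawn from $d\in\Delta(\mathcal A)$, the expert therefore predicts the signal distribution

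$$\mu(P,d)=\sum_i d_iM_iP_i .$$

In the model of [4], the signal is the pair $(i,o)$. We say that the action is *hidden* if the signal is just $o$.

A *mechanism* consists of a decision rule $D:\mathcal P\to\Delta(\mathcal A)$ and a scoring rule $s:\mathcal P\to(\mathbb R\cup\{-\infty\})^{\mathcal Y}$. The decision maker commits to both. An expert who believes $P$ and reports $Q$ cares only about her expected score

$$V(P,Q)=\mu(P,D(Q))\cdot s(Q),$$

where $0\cdot(-\infty)=0$. We require $V(Q,Q)$ to be finite, and impose no other regularity.

**DEFINITION 3.1.** *A mechanism is* proper *if $V(P,P)\ge V(P,Q)$ for all $P$ and $Q$. The* pool *of a report $Q$ is then*

$$\Gamma(Q)=\{P\in\mathcal P: V(P,Q)=V(P,P)\}.$$

*A proper mechanism is* strictly proper *if $\Gamma(Q)=\{Q\}$ for all $Q$. It is* quasi-strictly proper *if $P_i=Q_i$ whenever $P\in\Gamma(Q)$ and $D_i(Q)>0$.*

The pool consists of the beliefs under which $Q$ is an optimal report. Its dimension measures what the decision maker fails to learn from that report.

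Let $Z_i\subset\mathbb R^{\mathcal O_i}$ be the vectors whose coordinates sum to zero. For nonempty $T\subseteq\mathcal A$, put

$$F_T=\sum_{i\in T}M_iZ_i,\qquad \rho(T)=\dim F_T,\qquad N(T)=\sum_{i\in T}(m_i-1).$$

**DEFINITION 3.2.** *The* excess *of $T$ is $e(T)=N(T)-\rho(T)-(|T|-1)$. The* deficiency *of a nonempty set $B\subseteq\mathcal A$ is*

$$\delta(B)=\max_{\Pi}\sum_{T\in\Pi}e(T),$$

*where $\Pi$ ranges over the partitions of $B$. We call $B$* admissible *if $\delta(B)=0$.*

Singletons have nonnegative excess, and any subset of $B$ can be completed to a partition by singletons. Hence $\delta(B)\ge0$, with equality exactly when $e(T)\le0$ for all nonempty $T\subseteq B$. Condition (1) thus says that $\mathcal A$ is admissible. Computing $\delta$ amounts to minimizing $\sum_{T\in\Pi}(\rho(T)-1)$, which takes polynomial time for rational matrices [7, 14].

## 4. CHARACTERIZING WHAT A SIGNAL CAN ELICIT

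Our main theorem identifies the deficiency as the exact number of dimensions that a mechanism must give up.

**THEOREM 4.1.** *For any signal matrices $M_1,\dots,M_n$:*

1. *Every proper mechanism has $\dim\Gamma(Q)\ge\delta(\mathcal A)$ for almost every $Q$.*
2. *Some proper mechanism, with a smooth full-support decision rule and smooth bounded scores, has $\dim\Gamma(Q)\le\delta(\mathcal A)$ for every $Q$.*

*In particular, a strictly proper mechanism exists if and only if (1) holds.*

### 4.1 The Lower Bound

The signal confines the gradient of $G(P)=V(P,P)$ to a set of low dimension. Counting dimensions does not by itself rule out strict convexity. For example, the integral of a strictly increasing pure jump function is strictly convex, although its derivative takes values in a null set. The next lemma uses the smoothness of the confining set in place of smoothness of $G$.

**LEMMA 4.1.** *Let $G$ be a finite convex function on an open convex set $\Omega\subseteq\mathbb R^N$, and let $X\subseteq\mathbb R^N$ be an embedded $C^2$ submanifold of dimension $k$. Where $G$ is differentiable, put*

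$$\Lambda(P)=\{R\in\Omega:G(R)=G(P)+\nabla G(P)\cdot(R-P)\}.$$

*Then $\dim\Lambda(P)\ge N-k$ for almost every $P$ with $\nabla G(P)\in X$.*

PROOF. We may assume $k<N$. Cover $X$ by countably many pieces of diameter at most $1$, each of which has the form $\{(a,\varphi(a)):a\in U\}$ after a permutation of coordinates. Here $U\subseteq\mathbb R^k$ is a closed ball and $\varphi$ is $C^2$ near $U$. It suffices to treat one piece. Write $J(a)$ for the Jacobian of $\varphi$, and choose $\kappa>0$ such that

$$|\varphi(a')-\varphi(a)-J(a)(a'-a)|\le\kappa|a'-a|^2\qquad(a,a'\in U).\tag{2}$$

Call $P$ *bad* if $\nabla G(P)$ exists and lies in the piece, but $\dim\Lambda(P)<N-k$. The bad set is Borel. Indeed, exhaust $\Omega$ by compact sets $\Omega_l$. Then $\dim\Lambda(P)\ge N-k$ exactly when, for some $l$, the set $\Lambda(P)\cap\Omega_l$ contains the vertices of an $(N-k)$-simplex of volume at least $1/l$. For each $l$, this condition is closed relative to the set of differentiability points.

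Suppose the bad set has positive measure. By Alexandrov's theorem, there are a positive integer $L$ and a compact set $E$ of bad points, of positive measure, such that $P+h\in\Omega$ and

$$G(P+h)\le G(P)+\nabla G(P)\cdot h+\tfrac L2|h|^2\qquad(P\in E,\ |h|\le1/L).\tag{3}$$

Shrinking $E$ and translating the domain, we may assume $|P|\le1/(4\kappa L)$ on $E$.

Let $P,P'\in E$ have gradients $g,g'$. Apply (3) with $h=(g'-g)/L$, and bound $G(P+h)$ from below by the tangent plane at $P'$. This gives

$$G(P)-G(P')-g'\cdot(P-P')\ge|g-g'|^2/(2L).$$

Adding the same inequality with the two points exchanged yields

$$(g-g')\cdot(P-P')\ge|g-g'|^2/L.\tag{4}$$

Write $P=(x,z)\in\mathbb R^k\times\mathbb R^{N-k}$ and $g=(a,\varphi(a))$, and define $\xi=x+J(a)^{\mathsf T}z$. Use primes for the corresponding quantities at $P'$. Then

$$\begin{aligned}(g-g')\cdot(P-P')-(a-a')\cdot(\xi-\xi')
={}&\big(\varphi(a)-\varphi(a')-J(a)(a-a')\big)\cdot z\\
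&-\big(\varphi(a)-\varphi(a')-J(a')(a-a')\big)\cdot z'.\end{aligned}$$

By (2), the right side is at most $\kappa(|z|+|z'|)|a-a'|^2\le|a-a'|^2/(2L)$. Together with (4), this gives $(a-a')\cdot(\xi-\xi')\ge|a-a'|^2/(2L)$, and so

$$|a-a'|\le2L|\xi-\xi'|.\tag{5}$$

Let $E^*$ be the compact set of pairs $(\xi,z)$ arising from $E$. By (5), $a$ is a Lipschitz function of $\xi$. Hence $(\xi,z)\mapsto(\xi-J(a)^{\mathsf T}z,\,z)$ is a Lipschitz map of $E^*$ onto $E$, so $E^*$ has positive measure.

By Fubini's theorem, for some $\xi_0$ the slice $\{z:(\xi_0,z)\in E^*\}$ has positive measure in $\mathbb R^{N-k}$. The corresponding points of $E$ span an affine space of dimension at least $N-k$. By (5) they have the same gradient, and therefore, by convexity, the same tangent plane. They all lie in $\Lambda(P)$ for any one of them, $P$. This contradicts the badness of $P$. $\square$

We state the consequence for mechanisms in a form that Section 6 will also use.

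**LEMMA 4.2.** *Fix a proper mechanism and a nonempty $B\subseteq\mathcal A$. For almost every $Q$ such that $D(Q)$ is supported within $B$,*

$$\dim\Gamma(Q)\ge\delta(B)+N(\mathcal A)-N(B).$$

PROOF. Let $\Omega$ be the relative interior of $\mathcal P$. It is open in an affine space with direction space $\bigoplus_iZ_i$, of dimension $N(\mathcal A)$.

Let $Q\in\Omega$. Any signal that has positive probability under some $\mu(P,D(Q))$ also has positive probability under $\mu(Q,D(Q))$, and so has a finite score. We may therefore replace the infinite entries of $s(Q)$ by zero without changing $V$. Then $V(\cdot,Q)$ is affine, with gradient

$$\big(D_i(Q)\,\pi_iM_i^{\mathsf T}s(Q)\big)_{i\in\mathcal A},\tag{6}$$

where $\pi_i$ is the orthogonal projection onto $Z_i$. On $\Omega$, the function $G(P)=V(P,P)=\max_{Q\in\Omega}V(P,Q)$ is convex. If it is differentiable at $Q$, its gradient is (6) and $\Lambda(Q)=\Gamma(Q)\cap\Omega$.

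Let $\Pi$ be a partition attaining $\delta(B)$, and let $T\in\Pi$. For $i\in T$, the vector $\pi_iM_i^{\mathsf T}s(Q)$ depends only on the orthogonal projection of $s(Q)$ onto $F_T$. Absorbing the factor $\sum_{i\in T}D_i(Q)$ into that projection, we see that the $T$ block of (6) lies in

$$X_T=\big\{(d_i\,\pi_iM_i^{\mathsf T}t)_{i\in T}:d\in\Delta(T),\ t\in F_T\big\}.$$

This set is semialgebraic, of dimension at most $|T|-1+\rho(T)=N(T)-e(T)$.

If $D(Q)$ is supported within $B$, then (6) lies in $\prod_{T\in\Pi}X_T\times\{0\}$. This is a finite union of smooth submanifolds of dimension at most $N(B)-\delta(B)$. Apply Lemma 4.1 to each of them. $\square$

### 4.2 The Construction

Our mechanism elicits two things: the distribution of the signal, and the expected value of one contract $t\in\mathbb R^{\mathcal Y}$ under each action. For nonempty $T$, define the linear map

$$\mathcal L_T(t):\bigoplus_{i\in T}Z_i\to F_T\times\mathbb R^T,\qquad z\mapsto\Big(\sum_{i\in T}M_iz_i,\ (t\cdot M_iz_i)_{i\in T}\Big),$$

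and let $K_T(t)$ be its kernel. Call $t$ *generic* if it maximizes the rank of $\mathcal L_T(t)$ for every $T$. The minors of these maps are polynomials in $t$, so the generic vectors form an open dense set.

**LEMMA 4.3 (AFTER LOVÁSZ [11]).** *If $t$ is generic, then $\dim K_T(t)\le\delta(T)$ for every nonempty $T$.*

PROOF. We use induction on $|T|$. The orthogonal complement of the image of $\mathcal L_T(t)$ consists of the pairs $(t',-\lambda)\in F_T\times\mathbb R^T$ such that

$$t'\cdot v=\lambda_i\,t\cdot v\qquad(i\in T,\ v\in M_iZ_i).\tag{7}$$

Suppose first that $\lambda$ is a constant vector in every such pair, as is automatic when $|T|=1$. Then $t'$ is that constant times the projection of $t$ onto $F_T$, so the complement has dimension at most one. The rank is at least $\rho(T)+|T|-1$, whence $\dim K_T(t)\le e(T)\le\delta(T)$.

Otherwise, fix a solution of (7) with $\lambda$ nonconstant. Let $z\in K_T(t)$ and $h\in\mathbb R^{\mathcal Y}$. The rank of $\mathcal L_T$ is constant near $t$, so the orthogonal projection $z(\theta)$ of $z$ onto $K_T(t+\theta h)$ is differentiable near $\theta=0$. Put $v_i=M_iz_i$ and $\dot v_i=M_i\dot z_i(0)$. Differentiating the equations of the kernel gives

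$$\sum_i\dot v_i=0,\qquad t\cdot\dot v_i=-h\cdot v_i .$$

By (7),

$$0=t'\cdot\sum_i\dot v_i=\sum_i\lambda_i\,t\cdot\dot v_i=-h\cdot\sum_i\lambda_iv_i .$$

As $h$ was arbitrary, $\sum_i\lambda_iv_i=0$. Also $t\cdot\lambda_iv_i=0$ for each $i$, so $(\lambda_iz_i)_i\in K_T(t)$.

The kernel is thus invariant under multiplication by $\lambda$, and hence by any polynomial in $\lambda$. This includes the indicator functions of the level sets $T_1,\dots,T_l$ of $\lambda$, each a proper subset of $T$. Therefore $K_T(t)=\bigoplus_jK_{T_j}(t)$. By induction, its dimension is at most $\sum_j\delta(T_j)\le\delta(T)$. $\square$

A *menu* is specified by a nonempty $B\subseteq\mathcal A$, vectors $w\in\mathbb R^{\mathcal Y}$ and $f\in\mathbb R^{\mathcal A}$, and numbers $\eta,\tau>0$. We require $w+2\eta\nu$ to be generic for all $\nu\in\Delta(\mathcal Y)$. This holds whenever $w$ is generic and $\eta$ is small enough.

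The items of the menu are the pairs $(d,\nu)\in\Delta(B)\times\Delta(\mathcal Y)$. Under item $(d,\nu)$, the action is drawn from $d$ and signal $y$ is scored

$$w_y+\eta\,(2\nu_y-|\nu|^2)+f\cdot d+\tau H(d),\qquad\text{where } H(d)=-\sum_id_i\log d_i .$$

This is a base contract, a small quadratic score for predicting the signal, and a transfer that depends on the lottery $d$ but not on its realization. The expected score under $P$ is

$$W_P(d,\nu)=w\cdot\mu+\eta|\mu|^2-\eta|\mu-\nu|^2+f\cdot d+\tau H(d),\qquad\text{where }\mu=\mu(P,d).\tag{8}$$

Given finitely many menus, a *menu mechanism* assigns to each report $Q$ an item that maximizes the expected score under $Q$ among all items of all the menus. Such an item exists by compactness. The mechanism is proper by construction, and its scores are bounded.

**LEMMA 4.4.** *Suppose a menu mechanism assigns to $Q$ an item from a menu with action set $B$. Then $D(Q)$ has support exactly $B$, and $\{(P_i)_{i\in B}:P\in\Gamma(Q)\}$ has dimension at most $\delta(B)$.*

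PROOF. Let $(d,\nu)$ be the item, and put $t=w+2\eta\nu$. If $P\in\Gamma(Q)$, this item maximizes $W_P$ over its menu. Optimality in $\nu$ gives $\mu(P,d)=\nu$.

With $\nu$ fixed, $W_P$ equals $\sum_id_i(t\cdot M_iP_i+f_i)+\tau H(d)$ plus a constant. Optimality in $d$ therefore gives the familiar logit formula

$$d_i\ \propto\ \exp\big((t\cdot M_iP_i+f_i)/\tau\big)\qquad(i\in B).$$

Both conclusions also hold with $Q$ in place of $P$. In particular, $d$ has support $B$.

Comparing the conclusions for $P$ and $Q$, we find that $\sum_id_iM_i(P_i-Q_i)=0$, and that $t\cdot M_i(P_i-Q_i)$ has the same value for all $i\in B$. Averaging with weights $d_i$ shows that this value is zero. Hence $(d_i(P_i-Q_i))_{i\in B}\in K_B(t)$. Since $d$ and $t$ depend only on $Q$, and $d_i>0$ on $B$, Lemma 4.3 gives the result. $\square$

PROOF OF THEOREM 4.1. Part 1 is Lemma 4.2 with $B=\mathcal A$. For part 2, use a single menu with $B=\mathcal A$ and $\tau>2\eta$. Lemma 4.4 gives everything except smoothness.

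Substitute the optimal $\nu=\mu(P,d)$ into (8). The second derivative of the resulting function of $d$, in a nonzero direction $v$ tangent to the simplex, is

$$2\eta\Big|\sum_iv_iM_iP_i\Big|^2-\tau\sum_i\frac{v_i^2}{d_i}\ \le\ (2\eta-\tau)\Big(\sum_i|v_i|\Big)^2<0 .$$

Here we used $|M_iP_i|\le1$ and the Cauchy–Schwarz inequality. The maximizer is interior by Lemma 4.4, and it is unique and nondegenerate. By the implicit function theorem it is smooth in $P$, and hence so are the scores.

Finally, $Q\in\Gamma(Q)$ always, so a proper mechanism is strictly proper exactly when all its pools have dimension zero. $\square$

The following examples illustrate the theorem.

- If the action and outcome are both observed, then $\rho(T)=N(T)$, and (1) holds.

- Suppose the action is hidden and all actions share $m$ outcomes. Then $\rho(T)=m-1$ and $e(T)=(|T|-1)(m-2)$, so
$$\delta(\mathcal A)=(n-1)(m-2).$$
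Exactly $n+m-2$ of the $n(m-1)$ dimensions can be elicited. For $n\ge2$, strict properness is possible with two outcomes and impossible with three or more.

- With a hidden action and two common outcomes, there are simple closed forms. Let $\psi\ge0$ be continuous and strictly increasing, and put $G(q)=\sum_i\int_0^{q_i}\psi$. Choose action $i$ with probability proportional to $\psi(q_i)$, or arbitrarily if all these weights vanish. Pay $G(q)-\sum_iq_i\psi(q_i)$, plus a bonus $\sum_i\psi(q_i)$ on success. The expected score is the tangent plane of $G$ at $q$, so the mechanism is strictly proper. The example of Chen and Kash is $\psi(q)=2q$.

## 5. STRICT PROPERNESS

When different actions have different possible outcomes, a hidden action need not limit us to two outcomes per action. In this case (1) becomes a counting condition.

**COROLLARY 5.1.** *With a hidden action, a strictly proper mechanism exists if and only if*

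$$\Big|\bigcup_{i\in T}\mathcal O_i\Big|-2\ \ge\ \sum_{i\in T}\big(|\mathcal O_i|-2\big)\qquad\text{for every nonempty }T\subseteq\mathcal A.$$

PROOF. Join two actions when their outcome sets meet. If $T$ is connected, then $F_T$ consists of all zero-sum vectors on $\bigcup_{i\in T}\mathcal O_i$, and the displayed inequality is exactly $e(T)\le0$. For a general $T$, both $\rho$ and the size of the union add over connected components. Each of the two families of inequalities therefore follows from its connected cases. $\square$

The same inequalities arise in phylogenetics [10]. They hold, for instance, when action $i$ aims at a target level and may miss it by one, so that $\mathcal O_i=\{i-1,i,i+1\}$. All $2n$ parameters can then be elicited from an outcome whose distribution has only $n+1$.

Such gains depend on the choice of decision rule. The next proposition marks the cases in which that choice is immaterial.

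**PROPOSITION 5.1.** *If $\rho(\mathcal A)=N(\mathcal A)$, every full-support decision rule belongs to a strictly proper mechanism. Otherwise, no decision rule that is constant on a nonempty open set does.*

PROOF. In the first case, $z\mapsto\sum_iM_iz_i$ is injective on $\bigoplus_iZ_i$, so its adjoint $s\mapsto(\pi_iM_i^{\mathsf T}s)_i$ is surjective. Choose $s(Q)$ to make (6) the gradient of $G(P)=|P|^2$ at $Q$. Adding a constant to the scores then makes $V(\cdot,Q)$ the tangent plane of $G$ at $Q$.

In the second case, suppose $D=d$ on a nonempty open set. The affine map $\mu(\cdot,d)$ has rank at most $\rho(\mathcal A)<N(\mathcal A)$, so it agrees at two distinct points $P,Q$ of that set. Then $V(P,Q)=V(Q,Q)$ and $V(Q,P)=V(P,P)$, which is incompatible with strict properness. $\square$

So when the signal is imperfect in this sense, it does not work to take the best reported action and explore uniformly with a small fixed probability. Nevertheless, the decision maker need sacrifice almost no decision quality. Let $u_i\in\mathbb R^{\mathcal O_i}$ list his utilities for the outcomes of action $i$.

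**THEOREM 5.1.** *Suppose (1) holds. For all utilities $u_1,\dots,u_n$ and every $\varepsilon>0$, there is a strictly proper mechanism with scores in $[0,1]$ such that*

$$\sum_iD_i(P)\,u_i\cdot P_i\ \ge\ \max_j\,u_j\cdot P_j-\varepsilon\qquad\text{for all }P.$$

*If (1) fails, but each $u_j$ lies in the range of $M_j^{\mathsf T}$, the same guarantees hold for a proper mechanism whose pools all have dimension at most $\delta(\mathcal A)$.*

PROOF. Under (1), $M_j$ is injective on $Z_j$. Since it preserves coordinate sums, it is injective everywhere, and $M_j^{\mathsf T}$ is surjective. In both cases, then, we can choose $w^j$ with $M_j^{\mathsf T}w^j=u_j$.

Let $f^j_j=0$. For $i\ne j$, take $f^j_i$ so negative that $(M_i^{\mathsf T}w^j)_o+f_i^j\le u_{i,o}$ for every $o$. Then

$$w^j\cdot\mu(P,d)+f^j\cdot d\ \le\ \sum_id_i\,u_i\cdot P_i,\tag{9}$$

with equality when $d$ is concentrated on $j$.

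Put $\gamma=\varepsilon/4$. For each $j$, form a menu with action set $\mathcal A$, transfer vector $f^j$, and a generic base contract within $\gamma$ of $w^j$ in every coordinate. Take $\tau\log n\le\gamma$, and take $\eta\le\gamma$ small enough to meet the genericity requirement. By Lemma 4.4, every pool of the resulting menu mechanism has dimension at most $\delta(\mathcal A)$.

By (8) and (9), every item has expected score at most $\sum_id_i\,u_i\cdot P_i+3\gamma$. In menu $j$, the item with $d$ concentrated on $j$ and $\nu=M_jP_j$ has expected score at least $u_j\cdot P_j-\gamma$. Optimality of the chosen item now gives the stated inequality. A positive affine transformation brings the scores into $[0,1]$ without affecting properness or pools. $\square$

The range condition always holds for a hidden action. The theorem does not bound the strength of the incentives from below as $\varepsilon\to0$.

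## 6. QUASI-STRICT PROPERNESS

A decision maker may be content with honest forecasts for the actions that he might take. When the action is observed, he can obtain these while randomizing over any set of actions [4]. With a general signal, only some sets are available.

**THEOREM 6.1.** *In every quasi-strictly proper mechanism, the support of $D(Q)$ is admissible for almost every $Q$. Conversely, for every admissible $B$, there is a quasi-strictly proper mechanism whose support is always $B$.*

PROOF. Suppose the mechanism is quasi-strictly proper and $D(Q)$ has support $B$. Every belief in $\Gamma(Q)$ agrees with $Q$ on $B$, so $\dim\Gamma(Q)\le N(\mathcal A)-N(B)$. If $\delta(B)>0$, Lemma 4.2 shows that such reports form a null set. There are only finitely many sets $B$.

For the converse, apply Lemma 4.4 to a single menu with action set $B$. $\square$

More generally, Lemma 4.4 shows that any menu mechanism whose menus have admissible action sets is quasi-strictly proper. This parallels the construction in [4, Lemma 6.3].

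**COROLLARY 6.1.** *If the action is hidden and all actions share $m\ge3$ outcomes, every quasi-strictly proper mechanism acts deterministically at almost every report.*

PROOF. Here $\delta(B)=(|B|-1)(m-2)$, so only singletons are admissible. $\square$

This reverses the usual role of randomization. With an observed action, it is what allows every forecast to be checked. In the setting of Corollary 6.1, at almost every report where a proper mechanism randomizes, the forecast for some action that might be taken is left undetermined.

## 7. DISCUSSION: ANNOUNCEMENTS

We have so far taken the signal as given. Suppose instead that all actions share $m$ outcomes, that the outcome is public, and that the decision maker can commit to announcing one of $r$ messages. After action $i$ he announces message $k$ with probability $C_{ik}$, independently of the outcome. How many messages does strict properness require?

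### 7.1 Fixed Announcements

**COROLLARY 7.1.** *If $C$ does not depend on the report, the least number of messages that permits a strictly proper mechanism is*

$$n-\Big\lfloor\frac{n-1}{m-1}\Big\rfloor .$$

*If $C$ must also be deterministic and $m\ge3$, the least number is $n$.*

PROOF. Let $C_T$ consist of the rows of $C$ indexed by $T$. The space $F_T$ is the tensor product of the row space of $C_T$ with the zero-sum vectors in $\mathbb R^m$. Thus (1) reads

$$(m-1)\operatorname{rank}C_T\ge(m-2)|T|+1 .$$

Taking $T=\mathcal A$ gives the lower bound on $r$. For $r$ equal to this bound, let row $i$ be proportional to $(1,i,\dots,i^{r-1})$. Then $\operatorname{rank}C_T=\min\{|T|,r\}$, and all the inequalities hold.

If $m\ge3$, two actions with the same row violate the inequality. A deterministic announcement must therefore name the action, and naming it suffices. $\square$

With three outcomes, adding noise to the announcement roughly halves the number of messages needed.

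### 7.2 Announcements That Depend on the Report

Now let the mechanism choose a matrix $C(Q)$ as well, so that

$$V(P,Q)=\sum_{i,k,o}D_i(Q)\,C_{ik}(Q)\,P_{i,o}\,s_{k,o}(Q).$$

**PROPOSITION 7.1.** *If $C$ may depend on the report, the least number of messages that permits a strictly proper mechanism is $\min\{n,m-1\}$.*

PROOF. As in Lemma 4.2, $V(\cdot,Q)$ is affine for interior $Q$. Each of the $n$ rows of its gradient is a linear combination of $r$ vectors, namely the projections of the $s_k(Q)$ onto the $(m-1)$-dimensional space of zero-sum vectors. If $r<\min\{n,m-1\}$, the $n\times(m-1)$ matrices of rank at most $r$ form an algebraic set of positive codimension. Lemma 4.1 then gives pools of positive dimension.

Announcing the action shows that $n$ messages suffice. To use $m-1$ messages, draw $k$ uniformly from $\{1,\dots,m-1\}$ and announce it. Then run the two-outcome mechanism from the end of Section 4, with $\psi(q)=1+q$, treating the $k$th outcome as success. The resulting joint distribution of action and message defines $D(Q)$ and $C(Q)$. No misreport gains for any $k$, and every misreport loses strictly for some $k$. $\square$

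### 7.3 Repeated Outcomes

A decision maker who will announce nothing might instead apply his hidden action several times. The signal distribution is then nonlinear in the expert's belief, so the function $G$ need not be convex and our lower bound does not apply.

**OPEN PROBLEM 1.** *With $n$ actions and $m\ge3$ common outcomes, how many independent outcomes of a single hidden action are needed for strict properness?*

## 8. CONCLUSION

We asked how much of a decision a contract must observe in order to elicit the forecasts behind it. For a single expert and any fixed finite signal, the answer is the family of inequalities (1). Each set of actions can support as many parameters as the signal resolves, plus one fewer than its number of actions. When the inequalities hold, a smooth bounded mechanism is strictly proper, and strict properness can also be combined with nearly optimal decisions. When they fail, every proper mechanism loses at least $\delta(\mathcal A)$ dimensions at almost every report, and one mechanism never loses more.

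In particular, the two-outcome example of Chen and Kash lies exactly on the boundary of what is possible: its signal satisfies every inequality in (1) with equality.
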